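# Lower Bounds for Exact Isotonic and Unimodal Regression between the $L_1$ and $L_\infty$ Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact $L_p$ regression, for fixed $1<p<\infty$, in computation trees with arithmetic, comparisons and powers. For irrational $p$, isotonic regression of $n$ points onto $K$ supplied levels takes $\Theta(n\log K)$ powers, even if arithmetic is free. For unimodal and prefix-isotonic regression, in trees that may also guess real numbers, the optimal time is $\Theta(n)$ for even $p$, $\Theta(n\log n)$ for odd $p$, and $\Theta(n^2)$ for every non-integer $p$. With $K\le n$ supplied levels and non-integer $p$, it is $\Theta(nK)$.

## 1 Introduction

Fix $1<p<\infty$. The *error* of a sequence $\mathbf w$ on data $\mathbf x=[x_1,\dots,x_n]$ is $\sum_i|x_i-w_i|^p$. An *isotonic regression* minimizes the error over nondecreasing $\mathbf w$. A *unimodal regression* minimizes it over sequences that are nondecreasing up to some index, a *crossover*, and nonincreasing from there on. The *prefix-isotonic* problem asks for the error and the last level set of an isotonic regression of every prefix. The levels are *free* if the $w_i$ may be any reals. They are *supplied* if the input includes $m_1<\dots<m_K$, $K\ge2$, from which the $w_i$ must be taken.

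Boyarshinov and Magdon-Ismail [5] treat the two extreme norms. For $p=1$, they split the data repeatedly at a pivot and obtain an isotonic regression onto $K$ levels in $O(n\log K)$ time. For $p=\infty$, they solve the prefix and unimodal problems in $O(n)$ time, and show that any maximum of the data is a crossover. They also remark that the $L_p$ mean is awkward to update when $p>2$. We ask how far their bounds extend to the norms in between, and whether they can be improved there.

Our model is the *computation tree*. A step reads an input or a real constant, applies $+,-,\times$ or $\div$, branches on a sign, or computes a *power* $u^\alpha$ with $u>0$. For rational $p$ the exponent is $p$. For irrational $p$ it may be any real constant. All inputs are read, and time is depth.

Free levels require solving equations. We therefore also consider trees *with guesses*, in which a step may guess any real number and a run may reject. Every input must have an accepting run, and every accepting run must be correct. Solving an equation then costs no more than checking a solution. Lower bounds with guesses apply to ordinary trees as well.

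We prove the following, with constants that may depend on $p$.

- (i) For irrational $p$ and trees without guesses, isotonic regression onto $K$ supplied levels needs at least $(n-5)\lfloor\log_2K\rfloor/4$ powers, however many other steps are used. The pivot algorithm uses $2n\lceil\log_2K\rceil$.
- (ii) For free levels and trees with guesses, prefix-isotonic and unimodal regression take time $\Theta(n)$ if $p$ is even, $\Theta(n\log n)$ if $p$ is odd, and $\Theta(n^2)$ if $p$ is not an integer.
- (iii) For $K\le n$ supplied levels and non-integer $p$, both problems take time $\Theta(nK)$, with or without guesses.

The lower bounds in (ii) and (iii) hold even for finding a crossover. Thus a task that takes $n-1$ comparisons at $p=\infty$ takes quadratic time at $p=3/2$. All the bounds concern exact answers. In particular, the hard levels in (i) are tightly clustered, so (i) says nothing about approximation on an equally spaced grid.

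Section 2 proves (i). Section 3 gives the upper bounds in (ii) and (iii), and Section 4 gives the lower bounds.

### 1.1 Previous Work

Bisection on the levels is known to work for general convex losses [1, 9, 14]. Stout [13] reduces unimodal regression to the prefix problem. He obtains linear time for $p=2$ and for unweighted $p=\infty$, and $O(n\log n)$ time for $p=1$, where the prefix problem is as hard as sorting. Approximation algorithms for all norms appear in [10]. Our upper bounds are routine variants of the bisection and prefix methods. The contribution is the lower bounds, and we know of no earlier superlinear ones for these problems at a fixed $1<p<\infty$.

Shamos and Yuval [12], and Grigoriev, Singer and Yao [7], bound the cost of evaluating a sum of many independent radicals. A regression error contains only $n$ powers, so in our quadratic bound the remaining ones must come from candidates that the algorithm has to rule out. For odd $p$ we count components as Ben-Or does [4]. Infinitesimals have been used against trees with transcendental gates in [8]. Section 2 rests on Ax's theorem [2], used through a dimension count of the kind studied by Zilber [16]. The vector field argument in Section 4 follows an idea of Wilkie [15].

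## 2 $L_p$-Isotonic Regression

Put $\varphi(u)=\operatorname{sign}(u)|u|^{p-1}$, and call $\varphi(c-w)$ the *pull* of a point $c$ at level $w$. The Karush–Kuhn–Tucker conditions take the following standard form.

**Proposition 2.1** *With free levels the isotonic regression is unique. A nondecreasing $\mathbf w$ is this regression if and only if the sums $\sum_{i\le j}\varphi(x_i-w_i)$ are nonnegative, and vanish for $j=n$ and whenever $w_j<w_{j+1}$.*

For the lower bound, let $p$ be irrational, $d=n-1\ge5$ and $L=\lfloor\log_2K\rfloor$. Let $\mathcal T$ be a tree without guesses for the problem with $K$ supplied levels. We may assume that each leaf names the level of every point, since comparisons are free. For $z>x_1,\dots,x_d$, define

$$G(z)=z+\Big(\sum_{i=1}^d(z-x_i)^{p-1}\Big)^{1/(p-1)}.$$

By Proposition 2.1, the unique regression of $[G(z),x_1,\dots,x_d]$ is the constant $z$. So $\mathcal T$ must discover which level produced the first point. We arrange the levels in nested clusters and show that each stage of this search needs new powers.

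**The hard input.** Consider all expressions built by arithmetic, $\exp$ and $\log$ from $d$ variables, $p$, and the constants and exponents of $\mathcal T$. There are countably many, and each is analytic where it is defined. Hence we can choose $x=(x_1,\dots,x_d)$, with negative entries, so that every expression vanishing at $x$ vanishes near $x$. The values of the expressions at $x$ form a field $\mathbb F_0\subset\mathbb R$, on which the partial derivatives define derivations $\partial_1,\dots,\partial_d$.

For a ring $A$, let $A((\epsilon))$ be the ring of Hahn series $\sum a_\gamma\epsilon^\gamma$, with real exponents, well-ordered support and coefficients in $A$. Put $\mathbb F_j=\mathbb F_{j-1}((\epsilon_j))$ for $j\le L$. These fields are ordered by leading coefficients. Powers of positive elements are defined by the binomial series. The $\partial_i$ act on coefficients and satisfy $\partial_i u^\alpha=\alpha u^\alpha\,\partial_iu/u$ for the exponents in use. By the logarithmic series, every nonzero $u\in\mathbb F_j$ has an $l\in\mathbb F_j$ with $\partial_il=\partial_iu/u$ for all $i$.

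By Miller's theorem [11], $\mathbb R((\epsilon_1))\cdots((\epsilon_L))$ is an elementary extension of the ordered real field with its power functions. So $\mathcal T$ is correct on inputs from $\mathbb F_L$, and any path taken by such an input is also taken by a real input.

For a binary word $\beta$ of length $|\beta|\le L$, let $z_\beta=\sum_i\beta_i\epsilon_i$. The supplied levels are the $z_\beta$ with $|\beta|=L$, padded with positive integers if $K>2^L$.

**Symbolic runs.** For $|\beta|=j$, let

$$R_\beta=\mathbb F_j[[s]]((\epsilon_{j+1}))\cdots((\epsilon_L)).$$

A nonzero element has a leading coefficient in $\mathbb F_j[[s]]$, found by taking the lowest term in $\epsilon_L$, then in $\epsilon_{L-1}$, and so on. Call the element *regular* if this coefficient is nonzero at $s=0$, and give it the sign of that value. Zero also counts as regular. Nonzero regular elements have inverses in $R_\beta$, and positive ones have powers.

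The *run at $\beta$* executes $\mathcal T$ in $R_\beta$ on the data $[y,x_1,\dots,x_d]$, where $y=G(z_\beta)+s$. It stops at the first irregular value. Let $\tau(\beta)$ be the number of powers it computes.

Let $\beta'$ be a child of $\beta$, that is, $\beta0$ or $\beta1$. The difference $G(z_{\beta'})-G(z_\beta)$ contains only positive powers of $\epsilon_{j+1}$. The substitution

$$s\mapsto s+G(z_{\beta'})-G(z_\beta)$$

is therefore an automorphism of $\mathbb F_j[[s]]((\epsilon_{j+1}))$ that preserves leading terms. Compose it with the inclusion into $\mathbb F_{j+1}[[s]]$, and apply the result to coefficients. This gives an injective homomorphism $\iota:R_\beta\to R_{\beta'}$ that fixes $\mathbb F_L$ and sends $y$ to $y$. It preserves regularity and signs, and it commutes with the binomial series. Thus the run at $\beta'$ extends the image of the run at $\beta$.

**Lemma 2.2** *The run at any $\beta$ follows an initial part of the path of a real input. If $|\beta|<L$, it stops at an irregular value.*

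**Proof:** Extend $\beta$ to a word $\gamma$ of length $L$, apply the maps $\iota$, and set $s=0$. The result is an initial part of the true run on $[G(z_\gamma),x_1,\dots,x_d]$. This proves the first claim, and shows that no undefined operation is attempted. If the run at $\beta$ reached a leaf, all such $\gamma$ would receive the same answer. For $|\beta|<L$ this is impossible. ■

Fix $j<L$, and let $C$ be the common kernel of the $\partial_i$ in $\mathbb F_j$. It contains the constants of $\mathcal T$ and all $z_\beta$ with $|\beta|\le j$. The $x_i$ are algebraically independent over $C$. For a nonzero element $u$ of a field $E\supset C$, let $[u]$ be its class in the rational vector space $(E^*/C^*)\otimes\mathbb Q$. Embeddings of fields over $C$ are injective on classes.

In $\mathbb F_j$ we identify $[u]$ with the vector $(\partial_1u/u,\dots,\partial_du/u)$. For a finite-dimensional rational space $\Lambda$ of these vectors, put

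$$\delta(\Lambda)=\dim_{\mathbb Q}\Lambda-\dim_C C\Lambda .$$

This quantity is monotone. Since linear rank is submodular,

$$\delta(\Lambda+B)+\delta(\Lambda\cap B)\ge\delta(\Lambda)+\delta(B).\tag{1}$$

Ax's theorem [2, Theorem 3] states the following. If $\partial_il_k=\partial_iu_k/u_k$ for all $i$ and $k\le m$, and the $l_k$ are $\mathbb Q$-linearly independent modulo $C$, then

$$\operatorname{trdeg}_C C(l_1,\dots,l_m,u_1,\dots,u_m)\ge m+\operatorname{rank}(\partial_il_k).$$

The $l_k$ contribute at most the $C$-dimension of their gradients to the left side. Hence, if $\Lambda$ is spanned by classes from a field $F$ with $C\subset F\subset\mathbb F_j$,

$$\operatorname{trdeg}_CF\ge\delta(\Lambda)+\operatorname{rank}_{\mathbb F_j}\Lambda.\tag{2}$$

The next lemma shows that a run stops only after it has, in effect, raised almost all the differences $z_\beta-x_i$ to a power.

**Lemma 2.3** *Let $|\beta|=j$. Let $\Lambda_\beta$ be spanned by the classes of the leading coefficients of the bases and results of all powers in the run at $\beta$. Let $N_\beta$ be spanned by the $[z_\beta-x_i]$. Then $\dim(\Lambda_\beta\cap N_\beta)\ge d-4$.*

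**Proof:** Write $z=z_\beta$. Let $u_k$ and $e_k=u_k^{\alpha_k}$ be the leading coefficients of the base and result of the $k$th power. Put

$$E_{-1}=C(x),\qquad E_k=C(x,y,e_1,\dots,e_k)\subset\mathbb F_j((s)).$$

By induction, all coefficients computed before the $(k+1)$st power lie in $E_k$. By Lemma 2.2, some $E_k$ contains a nonzero series of positive order in $s$. Take the first such $k\ge0$.

Setting $s=0$, denoted by a bar, embeds $E_{k-1}$ in $\mathbb F_j$. Let $F\subset\mathbb F_j$ be the residue field of $E_k$. The order in $s$ is a nontrivial valuation on the simple extension $E_k$ and is trivial on $E_{k-1}$. Therefore $F$ is algebraic over $\bar E_{k-1}$.

Let $\Lambda$ be spanned by the $[\bar u_i]$ and $[\bar e_i]$ with $i<k$. If $\bar e_i$ is transcendental over $\bar E_{i-1}$, its class is rationally independent of $[\bar u_i]$ and all earlier classes. But $[\bar e_i]=\alpha_i[\bar u_i]$, so this step increases $\delta$. Consequently

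$$\operatorname{trdeg}_CF\le d+1+\delta(\Lambda).\tag{3}$$

Define $D_0=\partial/\partial s$ and $D_i=\partial_i-(\partial_iG(z))D_0$. These derivations kill $C$ and act on $y,x_1,\dots,x_d$ as the coordinate partial derivatives. By the rule for differentiating a power, they preserve $E_k$. Applying $D_0$ repeatedly gives an $f\in E_k$ of order exactly one. The residue of $D_if/D_0f$ is $-\partial_iG(z)$, so $\partial_iG(z)\in F$. Now

$$\frac{\partial_iG(z)}{\partial_1G(z)}=\Big(\frac{z-x_i}{z-x_1}\Big)^{p-2}.$$

Hence $F((z-x_1)^p)$ contains every $(z-x_i)^p$.

Let $B$ be spanned by all $[z-x_i]$ and $[(z-x_i)^p]$. It consists of the combinations of the $d$ independent vectors $[z-x_i]$ with coefficients in $\mathbb Q+p\mathbb Q$. Since $p$ is irrational, $\dim B=2d$ and $\delta(B)=d$. Apply (2) to $F((z-x_1)^p)$ and use (3):

$$d+\delta(\Lambda+B)\le d+2+\delta(\Lambda).$$

By (1), $\delta(\Lambda\cap B)\ge d-2$.

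A subspace of $B$ of $C$-rank $m$ projects injectively onto some $m$ coordinates, so its rational dimension is at most $2m$. Its rational dimension is therefore at least twice its value of $\delta$. Thus $\Lambda\cap B$ has dimension at least $2d-4$, and it meets the $d$-dimensional subspace $N_\beta$ of $B$ in dimension at least $d-4$. The bar map is injective on classes from $E_{k-1}$ and fixes each $z-x_i$. The same bound therefore holds for $\Lambda_\beta$. ■

Powers computed early might serve many clusters, so we count them over the whole binary tree of words. Put $\Delta(\beta')=\tau(\beta')-\tau(\beta)$ for a child $\beta'$ of $\beta$, and $\Delta(\emptyset)=\tau(\emptyset)$.

**Lemma 2.4** *For every $j<L$, we have $(d-4)2^j\le2\sum_{|\beta|\le j}\Delta(\beta)$.*

**Proof:** For $|\beta|=i\le j$, regard the elements of $R_\beta$ as series in $\epsilon_{j+1},\dots,\epsilon_L$ with coefficients in the domain

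$$P_\beta=\mathbb F_i[[s]]((\epsilon_{i+1}))\cdots((\epsilon_j))\supset\mathbb F_j.$$

Define $\Lambda_\beta$ as in Lemma 2.3, using leading coefficients in $P_\beta$. For $i<j$, the map $\iota$ acts on these coefficients by an embedding $P_\beta\to P_{\beta'}$ that fixes $\mathbb F_j$. So $\Lambda_{\beta'}$ is spanned by $\iota\Lambda_\beta$ and at most $2\Delta(\beta')$ further classes.

For $i<j$, let $N_\beta=N_{\beta0}+N_{\beta1}$. The sum is direct, because the polynomials $z_\gamma-x_k$ with $|\gamma|=j$ are pairwise non-associate irreducibles of $C[x]$. Writing $\Phi(\beta)=\dim(\Lambda_\beta\cap N_\beta)$, we get

$$\Phi(\beta0)+\Phi(\beta1)\le\Phi(\beta)+2\Delta(\beta0)+2\Delta(\beta1).$$

Also $\Phi(\emptyset)\le2\Delta(\emptyset)$. Sum these inequalities, and apply Lemma 2.3 to the $2^j$ words of length $j$. ■

**Theorem 2.5** *Let $p>1$ be irrational. Every tree without guesses for isotonic regression of $n$ points onto $K$ supplied levels computes at least $(n-5)\lfloor\log_2K\rfloor/4$ powers on some input.*

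**Proof:** Let $c_i$ be the average of $\Delta$ over words of length $i$. Lemma 2.4 gives $(d-4)/2\le\sum_{i\le j}2^{i-j}c_i$. Summing over $j<L$ gives $L(d-4)/2\le2\sum_{i<L}c_i$. The last sum is the average of $\tau$ over words of length $L-1$. Lemma 2.2 completes the proof. ■

### 2.1 $L_p$-Isotonic Regression: Algorithm

For completeness, we recall the matching upper bound. For $2\le q\le K$, put

$$g_{iq}=|x_i-m_q|^p-|x_i-m_{q-1}|^p.$$

If $k_q$ is the first index with $w_i\ge m_q$, or $n+1$ if there is none, the error equals a constant plus $\sum_q\sum_{i\ge k_q}g_{iq}$. Define the *pivot* for $q$ as the largest $k$ minimizing $\sum_{i\ge k}g_{iq}$.

By convexity, $g_{iq}/(m_q-m_{q-1})$ is nondecreasing in $q$. Rescaling by a positive factor does not move a pivot, so the pivots are nondecreasing in $q$. They therefore describe an optimal regression. As in [5, Algorithm 2], find the pivot for the middle $q$ and recurse on both sides. Each round uses at most two powers per point. The total is at most $2n\lceil\log_2K\rceil$ powers, in $O(n\log K)$ steps once the input has been read.

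## 3 $L_p$-Prefix-Isotonic Regression

The optimal unimodal error is the minimum, over all splits of the data, of the best nondecreasing error on the left plus the best nonincreasing error on the right. Two prefix computations therefore solve the unimodal problem with $O(n)$ additional steps [13].

**Theorem 3.1** *With free levels and guesses, prefix-isotonic and unimodal regression take $O(n)$ time for even $p$, $O(n\log n)$ time for odd $p$, and $O(n^2)$ time for every $p>1$. With supplied levels they take $O(nK)$ time without guesses.*

**Proof:** Pooling adjacent violators from left to right solves the free prefix problem with at most $n-1$ merges [13]. Each merge needs the *mean* of an interval, which is the level where its total pull vanishes, and the error at that level. We guess the mean and check it. Direct evaluation takes $O(n)$ steps per merge.

For even $p$, the pull and error are polynomials in the level. Their coefficients follow in $O(1)$ steps from prefix sums of $x_i^0,\dots,x_i^p$.

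For odd $p$, we need these sums separately over the points below and above the mean. Build a balanced tree on the sorted data, storing the power sums of each subtree. Insert the points in their original order and keep all versions, in $O(n\log n)$ total time. For an interval $[i,j]$, descend in versions $i-1$ and $j$ together, branching on the sign of the pull at each splitting value. This yields the required sums in $O(\log n)$ steps.

With supplied levels, let $f(i,q)$ be the best error on the first $i$ points using levels at most $m_q$. The recurrence

$$f(i,q)=\min\{f(i,q-1),\ f(i-1,q)+|x_i-m_q|^p\},$$

with back pointers, takes $O(nK)$ steps. ■

## 4 $L_p$ Unimodal Regression

The lower bounds share one construction. By adding only $2r+1$ points, we make $r$ prescribed levels simultaneously optimal for an arbitrary block of data.

**Proposition 4.1** *Let $x_1,\dots,x_d$ and $z_1>\dots>z_r$ be given. There is a sequence*

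$$[a,\ x_1,\dots,x_d,\ b_1,h_1,\ b_2,h_2,\ \dots,\ b_r,h_r]$$

*that has, for every $k$, an optimal unimodal regression equal to $z_k$ on all the $x_i$, nondecreasing through $h_k$ and nonincreasing after it. This can be arranged with free levels. It can also be arranged with any number $K>r$ of supplied levels that include the $z_k$, the others being chosen above $z_1$.*

**Proof:** Let $\rho>0$ be small and then let $H$ be large. In the supplied case, use the levels $z_1,\dots,z_r,H$. Any further levels can be placed above $4H$, where no optimal solution will use them.

Choose $a$ with $\varphi(a-z_k)>\sum_i|\varphi(x_i-z_k)|$ for all $k$. Put $h_k=\eta_kH$, where $\eta_1=1$ and $\eta_2,\dots,\eta_r\in[1-\rho,1+\rho]$. Define $b_1,\dots,b_r$ successively so that the prefix $X_k$ ending at $b_k$ has total pull zero at $z_k$. Since $\varphi$ is an increasing bijection, the $b_k$ exist and depend continuously on $\eta$. The value $b_1$ does not depend on $H$. Dividing the defining equations by $H^{p-1}$ shows by induction that

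$$b_{k+1}/H=-\eta_k+o(1)\qquad(H\to\infty),$$

uniformly in $\eta$.

Every prefix of $X_k$ has nonnegative pull at $z_k$. For a prefix ending at $a$ or some $x_i$, this follows from the choice of $a$. For one ending at $b_j$, it follows from $z_k\le z_j$. Appending $h_j>z_k$ only increases the pull. By Proposition 2.1, the constant $z_k$ is the isotonic regression of $X_k$. Call its error $I_k$.

Let $J_k$ be the best nonincreasing error on the points after $h_k$. Put

$$U_k=I_k+\operatorname{dist}(h_k,\text{allowed levels})^p+J_k.$$

This error is attained by a sequence of the required form. We now make all the $U_k$ equal.

A nonincreasing fit pays at least $2((h_j-b_j)/2)^p$ on the pair $b_j,h_j$. The constant $z_r$ pays $|b_j|^p+h_j^p+o(H^p)$. For $j\ge2$, these two amounts differ by $(O(\rho^2)+o(1))H^p$. Hence

$$\frac{I_k}{H^p}=2\sum_{j<k}\eta_j^p+o(1),\qquad \frac{J_k}{H^p}=\sum_{j>k}(\eta_{j-1}^p+\eta_j^p)+O(\rho^2)+o(1).$$

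The middle term of $U_k$ is at most $\rho^pH^p$. Therefore

$$\frac{U_k-U_1}{H^p}=1-\eta_k^p+O(\rho^2+\rho^p)+o(1),$$

where the constants in $O(\cdot)$ depend only on $r$ and $p$.

Since $p>1$, we can choose $\rho$ and then $H$ so that this expression is positive when $\eta_k=1-\rho$ and negative when $\eta_k=1+\rho$. The Poincaré–Miranda theorem says that a continuous map on a cube, whose $k$th component has opposite signs on the two faces normal to the $k$th axis for each $k$, has a zero. Thus some $\eta$ gives $U_1=\dots=U_r$.

Finally, a unimodal sequence with crossover at $b_k$ or $h_k$ has error at least $U_k$. One with crossover before $b_1$ has error at least $2((H-b_1)/2)^p+J_1$. For large $H$ this exceeds $U_1=I_1+J_1$. So the common value is optimal. ■

Write $\Psi_k=\sum_i|z_k-x_i|^p$. A *program* is a straight-line sequence of steps, including guesses, in which each branch is replaced by a required sign. A run *succeeds* if all its operations are defined and all its sign requirements hold.

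**Lemma 4.2** *Suppose a tree with guesses, of depth $T$, computes the optimal unimodal error of $n=d+2r+1$ points, with free levels or with $K$ supplied levels, $r<K\le n$. Then there is a finite family of programs of length at most $t=O(T+n+r^2)$, with inputs $(x,z)$ and outputs $\ell_1,\dots,\ell_r$, such that for all $x$ and all $z_1>\dots>z_r$:*

- *(a) every successful run has $\ell_k\le\Psi_k$ for all $k$;*
- *(b) some successful run has $\ell_k=\Psi_k$ for all $k$.*

*With free levels, the family has at most $3^t$ members.*

**Proof:** Guess the $2r+1$ extra points and any extra levels, checking the order of the levels. Follow an accepting path of the tree to obtain the optimal error $\mathrm{OPT}$.

For each $k$, choose fitted values for the extra points. Guess them if levels are free, and use a separate program for each choice if levels are supplied. Check that these values, together with $z_k$ on the block, form a sequence that is nondecreasing through $h_k$ and nonincreasing after it. Compute its error $c_k$ on the extra points, and output $\ell_k=\mathrm{OPT}-c_k$. This takes $O(r)$ steps for each $k$.

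Optimality gives $\mathrm{OPT}\le c_k+\Psi_k$, which is (a). Proposition 4.1 gives (b). With free levels, the programs are the accepting paths of a single ternary tree. ■

The next three lemmas bound $t$ from below.

**Lemma 4.3** *If $p$ is rational and not an integer, then $t=\Omega(dr)$.*

**Proof:** Let $q\ge2$ be the denominator of $p$ in lowest terms. Choose $x_1,\dots,x_d<z_r<\dots<z_1$ algebraically independent over the field generated by the constants of the programs. Let $F$ be that field with $x$ and $z$ adjoined.

Take a program that attains (b) at this input. Give each step a variable. Its successful runs are then described by polynomial conditions of bounded degree over $F$. One-block quantifier elimination [3, Theorem 14.16] says that eliminating $O(t)$ existential variables from such conditions, leaving one variable, yields polynomials over $F$ of degree $2^{O(t)}$. Apply this to the set of possible values of $\sum_k\ell_k$. Its maximum is $\Psi=\sum_{k,i}(z_k-x_i)^p$. Being a boundary point, $\Psi$ is a root of a nonzero polynomial in the description. Thus $[F(\Psi):F]\le2^{O(t)}$.

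Now adjoin the $q$th roots of unity to $F$. The $dr$ forms $z_k-x_i$ are pairwise non-associate irreducibles, so they are multiplicatively independent modulo $q$th powers. By Kummer theory, there are automorphisms multiplying the terms $(z_k-x_i)^p$ by arbitrary, independently chosen $q$th roots of unity. The terms belong to distinct characters and so are linearly independent. Hence $\Psi$ has $q^{dr}$ distinct conjugates, and $q^{dr}\le2^{O(t)}$. ■

**Lemma 4.4** *If $p$ is irrational, then $t\ge dr$.*

**Proof:** Let $\theta=(x,z)$ range over the open set where every $x_i<z_r<\dots<z_1$. The condition that a given program attains (b) with a vector $g$ of guesses is definable in the real exponential field. By o-minimality, definable choice and analytic cell decomposition [6, 15], one program attains (b) throughout some ball, with analytic guesses $g=g(\theta)$. Let $V$ be the graph of this function.

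Near $V$, the value of each step is an analytic function of $(\theta,g)$. Let $\mathcal A$ be the real algebra generated by $\theta$, $g$, these values, and the reciprocals of all divisors and bases of powers. It is closed under partial derivatives. Let $I$ be the ideal of its members that vanish on $V$, and let $F$ be the fraction field of $\mathcal A/I$. We view $F$ as a field of meromorphic functions on the ball. Each step adds at most one generator, so $\operatorname{trdeg}_{\mathbb R(\theta)}F\le t$.

Fix $i$. The linear system

$$\frac{\partial f}{\partial x_i}+\sum_j\gamma_j\frac{\partial f}{\partial g_j}=0\quad\text{on }V\qquad(f\in I)$$

has coefficients in $F$. It has the meromorphic solution $\gamma_j=\partial g_j(\theta)/\partial x_i$, and so it also has a solution in $F$. Clearing denominators gives a vector field

$$\xi=\lambda\frac{\partial}{\partial x_i}+\sum_j\lambda_j\frac{\partial}{\partial g_j},\qquad\lambda,\lambda_j\in\mathcal A,\quad\lambda\notin I,\quad\xi I\subset I.$$

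For $f\in I$, all iterates $\xi^mf$ vanish on $V$. By analyticity, $f$ vanishes along the integral curve of $\xi$ through any point of $V$. The equations required by the program therefore hold along this curve, and its strict inequalities hold for a short time in both directions.

By (a), $\Psi_k-\ell_k$ is nonnegative on this piece of the curve, and it is zero at the starting point. Its derivative there must vanish. Thus, on $V$,

$$-p\lambda\,(z_k-x_i)^{p-1}=\xi\ell_k.$$

It follows that $F$ contains all $dr$ functions $(z_k-x_i)^p$.

Analytic continuation around the hyperplane $z_k=x_i$ multiplies the corresponding function by $e^{2\pi\sqrt{-1}\,p}$, and fixes the others and all rational functions. This multiplier is not a root of unity. Distinct monomials in the $dr$ functions therefore have distinct monodromy characters, and are linearly independent over $\mathbb R(\theta)$. So the functions are algebraically independent, and $dr\le t$. ■

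**Lemma 4.5** *If $p$ is odd, levels are free and $r\ge3$, then $t+d=\Omega(d\log r)$.*

**Proof:** Take $z_k=r+1-k$. Then $\sum_k\Psi_k=\sum_i\psi(x_i)$, where $\psi(u)=\sum_{k=1}^r|u-k|^p$. For $1\le u\le r-1$,

$$\psi(u+1)-\psi(u)=u^p-(r-u)^p.$$

Choose a polynomial $Q$ of degree at most $p+1$ with the same difference. Then $\psi-Q$ has period one on $[1,r]$ and is a polynomial on each unit interval. It is not constant, because the $p$th derivative of $\psi$ jumps at $2$. Add a constant to $Q$ so that the maximum of $\psi-Q$ on $[1,r]$ is zero. This maximum is attained on a finite set $M$ with $|M|\ge r-1$.

By (a) and (b), the set of $x\in[1,r]^d$ having a successful run with $\sum_k\ell_k\ge\sum_iQ(x_i)$ is exactly $M^d$. It is also a union of at most $3^t$ projections of sets, each defined by $O(t+d)$ polynomial conditions of bounded degree in $O(t+d)$ variables. Each such set has $2^{O(t+d)}$ connected components, by the Milnor–Thom bound in the form given in [4]. Hence $(r-1)^d\le2^{O(t+d)}$. ■

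Together with Theorem 3.1, these lemmas give the classification.

**Theorem 4.6** *Fix $1<p<\infty$, and consider trees with guesses. Each of the following tasks has the complexity shown below: prefix-isotonic regression, unimodal regression, finding the optimal unimodal error, and finding a crossover of an optimal unimodal regression.*

| Exponent | Levels | Time |
|---|---|---|
| even integer | free | $\Theta(n)$ |
| odd integer | free | $\Theta(n\log n)$ |
| non-integer | free | $\Theta(n^2)$ |
| non-integer | $K$ supplied, $2\le K\le n$ | $\Theta(nK)$ |

*The last row also holds without guesses.*

**Proof:** Theorem 3.1 gives the upper bounds, and reading the input gives $T\ge n$. First consider the optimal error.

For odd $p$, take $r=\lfloor\sqrt n\rfloor$. Lemmas 4.2 and 4.5 give $T=\Omega(n\log n)$.

For non-integer $p$, Lemmas 4.2–4.4 give $dr=O(T+n+r^2)$. Take $r=\lfloor cn\rfloor$ with free levels and $r=\min\{K-1,\lfloor cn\rfloor\}$ with supplied levels. For a small enough constant $c>0$, we have $d\ge n/2$ and the term $r^2$ is absorbed. Hence $T=\Omega(nr)$.

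A unimodal regression gives its error in $O(n)$ steps, and so do two prefix computations. Given a crossover, the error follows from one monotone regression on each side of it. With free levels these can be guessed and checked in $O(n)$ steps, by Proposition 2.1. With supplied levels they take $O(n\log K)$ steps, by Section 2.1. Each overhead is either absorbed by the lower bound or is $O(n)$, so the bounds pass to the other three tasks. ■

## 5 Conclusion

In trees with guesses, the linear time bounds of [5] for prefix-isotonic and unimodal regression extend to a finite $p>1$ exactly when $p$ is even. For non-integer $p$, the direct quadratic algorithm is optimal. For irrational $p$ and trees without guesses, the $O(n\log K)$ pivot algorithm for supplied levels is optimal as well.

The last statement remains open for rational non-integer $p$. There the problem is semialgebraic, so unlimited arithmetic can replace all powers. An $\Omega(n\log K)$ bound would have to charge for arithmetic too, which the argument of Section 2 does not do.
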